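\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Lm}{\Lambda^{-}}
\newcommand{\Lp}{\Lambda^{+}}
\newcommand{\bpara}[1]{\smallskip\noindent\textbf{#1}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{The Bit Rate of Unlimited Super-Resolution:\\ A Sharp Sampling Theorem for Folded, Quantized Spikes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Modulo converters promise to resolve weak, closely spaced spikes next to arbitrarily strong ones. Existing guarantees either ignore quantization or require resources that grow with the dynamic range, and for bandlimited signals no bit depth suffices without an a priori bound. We show that sparse signals behave differently and determine how many bits they need. For a smooth kernel whose tails expand in real exponentials, there is an explicit rate $R_K$, given by a partial sum of the decay exponents, with the following property. At every sampling period $T$, the bit depth that is necessary and sufficient to unfold all trains of $K$ off-the-grid spikes is $TR_K+O(1)$. No amplitude bound or separation is assumed. For even or causal kernels, $R_K$ is exactly the critical bit rate of an ideal modulo converter. For the hyperbolic secant it equals $K^2\log_2e$. For totally positive kernels our bounds are uniform in $K$, and two bits per sample suffice at the sampling rate $23R_K$. Compactly supported and Gaussian kernels have $R_K=\infty$, and for the Gaussian a dynamic range $D$ costs a bit rate of order $K\sqrt{\log D}$. When $R_K$ is finite, a converter with fixed clock and bit depth recovers amplitudes and delays with errors exponentially small in the number of samples.
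\end{abstract}

\begin{IEEEkeywords}
Modulo sampling, off-the-grid recovery, quantization, super-resolution, total positivity, unlimited sensing.
\end{IEEEkeywords}

\section{Introduction}

A time-of-flight (ToF) sensor that looks through a window records a bright echo from the glass and, shortly afterwards, a faint echo from the object behind it. Suppose that its analog-to-digital converter (ADC) emits a fixed number of bits per second. How faint may the second echo be, and how close to the first? The standard model for this question is
\begin{equation}\label{eq:model}
s=\sum_{k=1}^{K}\Gamma_k\,\delta_{\tau_k},\qquad
g(t)=(\psi*s)(t)=\sum_{k=1}^{K}\Gamma_k\,\psi(t-\tau_k),
\end{equation}
where the kernel $\psi$ is known. Super-resolution asks for the real amplitudes $\Gamma_k$ and delays $\tau_k$, given uniform samples of $g$. We prove that, above an explicit bit rate, the converter need not limit the answer in either amplitude or time.

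\subsection{What Limits a Conventional Converter?}
Consider one spike at a known delay, with amplitude in $[0,1]$. If $N$ samples pass through monotone $Q$-level quantizers, the output changes at most $N(Q-1)$ times as the amplitude increases. The worst-case error is therefore at least $1/(2NQ)$, although $Q^N$ output words are available. Almost all of the bit budget is wasted.

\subsection{The Promise of Folding.}
The Unlimited Sensing Framework (USF) \cite{BKR} places the non-monotone map
\[
\mathscr{M}_\lambda(z)=z-2\lambda\left\lfloor \frac{z}{2\lambda}+\frac12\right\rfloor
\]
in front of the quantizer. The quantization step is then proportional to the threshold $\lambda$, whatever the size of the input. Guo and Bhandari \cite{GB} proposed to use this for simultaneous super-resolution in amplitude and time. Their experiments use as few as three bits and show an error that is insensitive to the dynamic range $D=\sum_k|\Gamma_k|/\lambda$. Their theorem, for spline kernels of order $L$, concerns unquantized data and needs a sampling rate of order $D^{1/L}$. They leave the analysis under quantization open.

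\subsection{Challenges and Related Work.}
Earlier guarantees for folded spikes need a number of samples that grows with the amplitude or with the number of folds \cite{BKRsparse,B22,ME}. The rate-independent result of \cite{GB23} uses two channels and exact data.

Bandlimited signals can be unfolded from exact data at any rate above the Nyquist rate, by linear prediction that starts where the signal is small \cite{RO}. Prediction also underlies the rate--distortion analysis of \cite{OTHSW}, where the bit depth grows with the input power. Romero and Shafkulovska \cite{RS} showed that some such dependence is unavoidable: without an a priori bound, unfolding a bandlimited signal is unstable at every uniform rate.

Exponential accuracy from few bits per measurement is known for other architectures. These include $\beta$-encoders \cite{DDGV}, noise shaping of the Fourier samples of separated spikes \cite{GL}, and periodic quantization of random projections \cite{Bou}. They assume a bounded input, and they use feedback or randomized measurements.

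\subsection{Motivation.}
The central promise of the USF thus remains untested. \emph{Can one memoryless converter, with a fixed clock and a fixed number of bits, handle all $K$-spike signals of all amplitudes? If so, what is the least bit rate?} The signals \eqref{eq:model} form a nonlinear family whose span has infinite dimension, so the answer must use sparsity during unfolding, and it must remain valid when spikes collide.

\subsection{Contributions.}
We answer both questions in terms of the tails of the kernel.
\begin{itemize}
\item \textbf{Sharp sampling theorem.} We determine the required bit depth at every sampling period, up to an additive constant. For even or causal kernels we obtain the exact critical bit rate (Theorem~\ref{thm:main}).
\item \textbf{Low-bit guarantees.} For totally positive kernels the constants are absolute, and two bits suffice (Theorem~\ref{thm:tp}). For the Gaussian we find the order of growth of the rate with $D$ (Theorem~\ref{thm:gauss}).
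\item \textbf{Algorithm and resolution.} We give a decoder that reduces to small linear programs for the hyperbolic secant, and we deduce exponential accuracy in amplitude and delay (Corollary~\ref{cor:sr}).
\end{itemize}

The main new tool is a \emph{two-edge inequality}. A sum of $2K$ pulses that is small on both sides of a gap may jump steeply at one edge of the gap, but it cannot do so at both. For an even kernel, the rate then involves only $K$ decay exponents, although there are $2K$ unknowns. The idea of examining the first wrongly unfolded sample is that of \cite{RO}. The appearance of a sum of exponents, and the volume count in our converse, have their linear counterpart in the data-rate theorem of control theory \cite{TM,NE}.

\bpara{Notation.} Unless stated otherwise, $c,C>0$ depend only on $\psi$, $K$ and the length $\tau$ of the delay window, and may change from line to line. We write $f\asymp g$ for $cg\le f\le Cg$. Zeros are real and are counted with multiplicity. The Fourier transform is $\widehat\psi(\omega)=\int\psi(t)e^{-\jmath\omega t}dt$. All proofs use the normalization $2\lambda=1$.

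\section{The Critical Bit Rate for Spike Recovery}

\subsection{Problem Formulation.}
Let $\cI=[0,\tau]$ with $\tau>0$. Let $\cS_n$ be the set of real signed measures on $\cI$ with at most $n$ atoms, and put $\cG_n=\psi*\cS_n$. The sampling instants are $t_n=t_0+nT$, $n\in\Z$, where the clock phase $t_0$ is known but arbitrary. For real $B>0$, \emph{$B$-bit data} of $g$ are
\begin{equation}\label{eq:data}
y[n]=\mathscr{M}_\lambda(z[n]),\qquad z[n]=g(t_n)+w[n],\qquad |w[n]|\le 2^{-B}\lambda .
\end{equation}
The error $w$ is otherwise arbitrary, so it may include noise. The \emph{ideal $Q$-level converter} is the special case $Q=2^B\in\Z$ in which $z[n]$ is $g(t_n)$ rounded to the nearest multiple of $2\lambda/Q$.

We say that $B$ bits \emph{unfold} a class of signals if, for every $t_0$, the sequence $y$ determines the sequence $z$. Let $B_K(T)$ be the infimum of the $B>0$ that unfold $\cG_K$. It does not depend on $\lambda$.

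Unfolding fails precisely when, for some $t_0$, there are $h\in\cG_{2K}$ and a nonzero integer sequence $r$ with
\begin{equation}\label{eq:alias}
|h(t_n)-r[n]|\le 2^{-B}\qquad\text{for all } n .
\end{equation}
Indeed, two explanations of the same data give $h=g-\widetilde g$ and $r=z-\widetilde z$. Conversely, split $h$ as $g-\widetilde g$ and take $w[n]=-\widetilde w[n]=(r[n]-h(t_n))/2$. We call such an $h$ an \emph{alias}. Put
\[
E_h(u,v)=\sup_{k\ge1}\max\{|h(u-kT)|,\,|h(v+kT)|\}.
\]

\begin{lemma}\label{lem:edge}
Suppose that $h$ vanishes at infinity and obeys the two-edge inequality
\begin{equation}\label{eq:edge}
\min\{|h(u)|,|h(v)|\}\le M\,E_h(u,v)\qquad (u\le v).
\end{equation}
If $2^B>1+M$, then $h$ is not an alias.
\end{lemma}
\begin{proof}
In \eqref{eq:alias}, $r$ has finite support because $2^{-B}<1$. Let $u$ and $v$ be the first and last sampling instants at which $r\neq0$. Then \eqref{eq:edge} gives $1-2^{-B}\le M2^{-B}$.
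\end{proof}

\subsection{Tools from Approximation Theory.}
We use three classical facts. First, a nontrivial combination of $n$ distinct real exponentials has at most $n-1$ zeros. Second, Newman's inequality \cite{New} states that, for distinct $a_j>0$ and $P\in\mathrm{span}\{e^{a_1t},\dots,e^{a_pt}\}$,
\begin{equation}\label{eq:newman}
\sup_{t\le0}|P'(t)|\le 11\,(a_1+\dots+a_p)\sup_{t\le0}|P(t)| .
\end{equation}
Third, Carlson's inequality \cite{Car} states that
\begin{equation}\label{eq:carlson}
\Big(\sum_{k\ge1}|G_k|\Big)^4\le\pi^2\sum_{k\ge1}|G_k|^2\sum_{k\ge1}k^2|G_k|^2 .
\end{equation}

To allow for colliding spikes, we measure a distribution $\nu$ on $\cI$ in the weak norm
\[
\|\nu\|=\sup\Big\{|\langle\nu,f\rangle| :\ \max_{0\le l\le 2K}\sup_{\cI}|f^{(l)}|\le1\Big\}.
\]

\begin{lemma}\label{lem:mom}
Let $n\le 2K$ and let $\rho_1,\dots,\rho_n$ be distinct reals. Then $\|\nu\|\le C\max_j|\langle\nu,e^{\rho_j\cdot}\rangle|$ for all $\nu\in\cS_n$, where $C$ also depends on the $\rho_j$.
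\end{lemma}
\begin{proof}
Let $\sigma_1,\dots,\sigma_n\in\cI$ be distinct points that include the atoms of $\nu$. Interpolate a test function $f$ at these points by $P=\sum_j\gamma_je^{\rho_j\cdot}$. In divided differences, this linear system has the matrix $([\sigma_1,\dots,\sigma_i]e^{\rho_j\cdot})_{i,j}$ and a right-hand side bounded by $1$. The matrix extends continuously to the compact set $\cI^n$. It is invertible there, since a null vector would give an exponential sum with $n$ zeros. Hence $|\gamma_j|\le C$, and $\langle\nu,f\rangle=\langle\nu,P\rangle$ gives the claim.
\end{proof}

\subsection{Main Result: Sampling Theorem and Converse.}

\bpara{Kernel Model.} Let $\psi\in C^{2K}(\R)$ be real and nonzero. Let $0<a_1<a_2<\cdots$ be a list that may be infinite, finite or empty. Put $a_0=0$, and put $a_j=\infty$ beyond the end of the list. We call the $a_j$ the \emph{left exponents} of $\psi$ if there are numbers $c_j\ne0$ with the following property. Whenever $a_p<a\le a_{p+1}$ with $p\ge0$ and $a$ finite, the function
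\[
\psi(t)-\sum_{j=1}^{p}c_je^{a_jt}
\]
and its first $2K$ derivatives are $O(e^{at})$ as $t\to-\infty$. The \emph{right exponents} $b_j$, with coefficients $d_j$, are the left exponents of $\psi(-t)$. A kernel is \emph{admissible} if both lists exist. The left list is empty for a causal kernel. Both lists are empty for a Gaussian or compactly supported kernel. Table~\ref{tab:kernels} gives examples.

For $h=\psi*\nu$, put $\alpha_j=c_j\langle\nu,e^{-a_j\cdot}\rangle$ and $\beta_j=d_j\langle\nu,e^{b_j\cdot}\rangle$. For each fixed finite $a\in(a_p,a_{p+1}]$, the definitions give
\begin{equation}\label{eq:tail}
\|h\|_\infty\le C\|\nu\|,\qquad
\Big|h(t)-\sum_{j=1}^{p}\alpha_je^{a_jt}\Big|\le C\|\nu\|e^{at}\quad(t\in\R).
\end{equation}
For $t\ge0$ the second bound holds term by term. Its mirror image holds for the $\beta_j$.

Write $\Lm_p=a_1+\dots+a_p$ and $\Lp_q=b_1+\dots+b_q$, where empty sums are zero. With $p,q\ge0$, define
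\begin{equation}\label{eq:rate}
\Lambda=\min_{p+q=2K}\max\{\Lm_p,\Lp_q\},\qquad R_K=\Lambda\log_2e .
\end{equation}
Thus $\Lambda=a_1+\dots+a_K$ for an even kernel and $\Lambda=b_1+\dots+b_{2K}$ for a causal one. The rate is finite exactly when the two lists together have at least $2K$ entries. We also need
\[
\underline\Lambda=\sup_{0<\theta<1}\ \min_{p+q=2K}\big(\theta\Lm_p+(1-\theta)\Lp_q\big)\ \le\ \Lambda .
\]

\bpara{Recovery Guarantees and Their Limits.}

\begin{theorem}\label{thm:main}
Let $\psi$ be admissible.
\begin{enumerate}
\item[(i)] If $R_K<\infty$, there is $C=C(\psi,K,\tau)$ such that
\[
|B_K(T)-TR_K|\le C\qquad\text{for every } T>0 .
\]
\item[(ii)] If $R_K<\infty$ and $B>B_K(T)$, then any $s,\widetilde s\in\cS_K$ that explain the same data \eqref{eq:data} satisfy $\|s-\widetilde s\|\le C_T2^{-B}\lambda$, where $C_T=C_T(\psi,K,\tau)$.
\item[(iii)] If $\ln Q<T\underline\Lambda$, then, for every $t_0$, the ideal $Q$-level converter gives identical outputs for pairs $g,\widetilde g\in\cG_K$ with $\|g-\widetilde g\|_\infty$ arbitrarily large. Moreover, $\underline\Lambda=\Lambda$ if $\psi$ is even, if $a_1=\infty$, or if $\Lambda=\infty$.
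\end{enumerate}
\end{theorem}

\begin{proof}
We prove the upper bound in (i) together with (ii), then (iii), and finally the lower bound in (i).

\bpara{Annihilating the Tails.} Assume $\Lambda<\infty$ and, for now, $T\ge1$. Let $\mathsf Sf=f(\cdot-T)$ and $F_j=\prod_{i\le j}(1-e^{a_iT}\mathsf S)$. For finite exponents, these filters have three properties.
\begin{enumerate}
\item[(F1)] The absolute values of the coefficients of $F_j$ sum to at most $2^je^{T\Lm_j}$.
\item[(F2)] $F_j$ annihilates $e^{a_it}$ for $i\le j$, and it multiplies $e^{a_{j+1}t}$ by a factor in $[c,1]$.
\item[(F3)] If $|f(t)|\le e^{at}$ on $\R$ and $a\ge a_j$, then $|F_jf(t)|\le2^je^{at}$.
\end{enumerate}
Let $(p,q)$ attain the minimum in \eqref{eq:rate}. If $p=0$ or $q=0$, omit the corresponding terms below. Let $h=\psi*\nu$ with $\nu\in\cS_{2K}$, let $u\le v$, and write $E=E_h(u,v)$. Fix a finite $a\in(a_p,a_{p+1}]$. Applying $F_p$ to \eqref{eq:tail} at $u$ gives
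\begin{equation}\label{eq:pred}
|h(u)|\le Ce^{T\Lm_p}E+C\|\nu\|e^{au}.
\end{equation}

Let $L$ be a large constant. Let $u'$ be the largest element of $\{u-kT:k\ge0\}$ that does not exceed $T-L$. Then $u'=u$ or $u'>-L$. For $j\le p$, apply $F_{j-1}$ at the point $u'-T$ to the expansion \eqref{eq:tail} with $j$ terms. By (F1)--(F3),
\[
|\alpha_j|\le C\,e^{T\Lm_{j-1}+a_j(T-u')}E+C\|\nu\|e^{-c(T-u')}
\le C\,e^{T\Lm_p-a_pu'}E+Ce^{-cL}\|\nu\| .
\]
The last step uses $T-u'\ge L$, which makes the first exponent increasing in $j$. Define $v'$ as the smallest element of $\{v+kT:k\ge0\}$ that is at least $L-T$, and bound $\beta_1,\dots,\beta_q$ in the same way. By Lemma~\ref{lem:mom}, these $2K$ coefficients control $\|\nu\|$. For $L$ large the term $Ce^{-cL}\|\nu\|$ can be absorbed, and we obtain
\begin{equation}\label{eq:norm}
\|\nu\|\le CE\max\big\{e^{T\Lm_p-a_pu'},\ e^{T\Lp_q+b_qv'}\big\}.
\end{equation}

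\bpara{Choosing the Edge.} Suppose that the first entry in \eqref{eq:norm} is the larger. If $u'>-L$, then $|h(u)|\le C\|\nu\|\le Ce^{T\Lambda}E$. Otherwise $u=u'<0$, and \eqref{eq:pred} gives
\[
|h(u)|\le Ce^{T\Lm_p}\big(1+e^{(a-a_p)u}\big)E\le Ce^{T\Lambda}E .
\]
If the second entry is the larger, the same bound holds for $|h(v)|$. This proves \eqref{eq:edge} with $M=Ce^{T\Lambda}$. For $T<1$, apply this result to an integer multiple of $T$ in $[1,2]$, which does not increase $E$. Lemma~\ref{lem:edge} now gives $B_K(T)\le TR_K+C$ for all $T$.

In (ii) we have $z=\widetilde z$, so $h=\psi*(s-\widetilde s)$ satisfies $|h(t_n)|\le2^{-B}$ for all $n$. Take $u=v$ to be the sampling instant in $[0,T)$. Then \eqref{eq:norm} gives (ii).

\bpara{Converse by Counting.} Let $\ln Q<T\underline\Lambda$, and choose $\theta$ for which the minimum defining $\underline\Lambda$ exceeds $(\ln Q)/T$. In this part, constants may also depend on $Q$, $T$ and $\theta$. That minimum is the sum of the $2K$ smallest members $\mu_1,\dots,\mu_{2K}$ of the multiset $\{\theta a_j\}_{j\ge1}\cup\{(1-\theta)b_j\}_{j\ge1}$. Replace any infinite $\mu_i$ by one finite value, larger than all the finite ones, such that still
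\begin{equation}\label{eq:excess}
\mu_1+\dots+\mu_{2K}>(\ln Q)/T .
\end{equation}
Put $\mu=\max_i\mu_i$. Let $p$ and $q$ now count the indices $j\ge1$ with $\theta a_j<\mu$ and with $(1-\theta)b_j<\mu$, respectively. Then $p+q<2K$, and the remaining $2K-p-q$ numbers $\mu_i$ equal $\mu$.

Fix distinct interior points $\sigma_1,\dots,\sigma_K$ of $\cI$. Let $V$ be the $2K$-dimensional space of distributions $\nu=\sum_k(\xi_k\delta_{\sigma_k}-\zeta_k\delta'_{\sigma_k})$, and write $h_\nu=\psi*\nu$. The quantity $\|h_\nu\|_\infty$ is a norm on $V$, since $\widehat\nu$ is entire and $\widehat\psi\ne0$ on an interval. The functionals $\alpha_1,\dots,\alpha_p,\beta_1,\dots,\beta_q$ are independent on $V$, since a sum of fewer than $2K$ exponentials cannot have $K$ double zeros. Complete them to a coordinate system. For $\varepsilon,S>0$, consider the box
\[
|\alpha_j|\le\varepsilon e^{\theta a_jS},\qquad
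|\beta_j|\le\varepsilon e^{(1-\theta)b_jS},\qquad
|\text{each other coordinate}|\le\varepsilon e^{\mu S}.
\]
On this box $\|\nu\|\le C\varepsilon e^{\mu S}$. Put $W=[-\theta S,(1-\theta)S]$. By \eqref{eq:tail} with $a=\mu/\theta$, and by its mirror image,
\[
|h_\nu(t_n)|\le\varepsilon_n/2\quad\text{for } t_n\notin W,\qquad\text{where }\ \varepsilon_n=C\varepsilon e^{-c\dist(t_n,W)} .
\]
Here we may take $c<\min\{a_1,b_1\}$. Fix $\varepsilon$, independently of $S$, so that $\sum_{t_n\notin W}\varepsilon_n<1/(40Q)$.

Let $H>0$ be arbitrary. The box has volume $(2\varepsilon)^{2K}e^{S\sum_i\mu_i}$. By \eqref{eq:excess}, for large $S$ it contains a finite set $\Xi$ of more than $Q^{S/T+1}$ points that are $H$-separated in the norm $\|h_\nu\|_\infty$. We turn these into $K$-spike signals. Let $g_0=\sum_k\psi(\cdot-\sigma_k)$. As $A\to\infty$, Taylor's formula gives
\[
g_{A,\nu}(t):=\sum_{k=1}^K(A+\xi_k)\,\psi(t-\sigma_k-\zeta_k/A)
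=Ag_0(t)+h_\nu(t)+O_\Xi\big(A^{-1}e^{-c|t|}\big).
\]
Hence there is $A_0$ such that, for $A\ge A_0$, these signals lie in $\cG_K$, are $(H/2)$-separated, and satisfy $|g_{A,\nu}(t_n)-Ag_0(t_n)|\le\varepsilon_n$ for $t_n\notin W$.

Draw $A$ uniformly from $[A_0,2A_0]$. Then $|Ag_0(t_n)|$ is uniform on $[\ell,2\ell]$, where $\ell=A_0|g_0(t_n)|$. The thresholds of the quantizer are the points of $(\Z+\frac12)/Q$. If $\ell\le1/(8Q)$, the value $Ag_0(t_n)$ is never within $\varepsilon_n$ of a threshold. Otherwise this happens with probability at most $2\varepsilon_n(Q\ell+2)/\ell\le34Q\varepsilon_n$. These probabilities sum to less than one over $t_n\notin W$. So, for some $A$, all the signals $g_{A,\nu}$ with $\nu\in\Xi$ have the same output outside $W$. There are at most $Q^{S/T+1}$ outputs inside $W$, so two of the signals have the same output everywhere. This proves the first claim of (iii).

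If $\Lambda=\infty$, every term in the definition of $\underline\Lambda$ is infinite. If $\psi$ is even, take $\theta=\frac12$ and use $\Lm_p+\Lm_{2K-p}\ge2\Lm_K$. For $\Lambda<\infty$, let $p_*$ and $q_*$ be the least indices with $\Lm_{p_*}\ge\Lambda$ and $\Lp_{q_*}\ge\Lambda$. Both lie in $[1,2K]$, and \eqref{eq:rate} gives
\begin{equation}\label{eq:dual}
\Lp_{2K-p}\ge\Lambda\qquad\text{for all } p<p_* .
\end{equation}
If $a_{p_*}=\infty$, the terms with $p\ge p_*$ are infinite, so letting $\theta\to0$ yields $\underline\Lambda=\Lambda$. This covers $a_1=\infty$ and completes (iii). The same holds if $b_{q_*}=\infty$.

\bpara{An Alias on Two Samples.} It remains to prove $B_K(T)\ge TR_K-C$, and we may assume that $T$ is large. If $\underline\Lambda=\Lambda$, this follows from (ii), (iii) and \eqref{eq:tail} with $Q=\lceil e^{T\Lambda}\rceil-1$. Otherwise $p=p_*$ and $q=q_*$ have finite $a_p$ and $b_q$, and $m=p+q-1\le2K$ by \eqref{eq:dual}.

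Fix $m$ distinct points of $\cI$ and a large constant $L$. Let $u\in[L-T,-L]$ and $v=u+T$. Let $\nu$ be any measure on these points with $\|\nu\|=1$ such that $h=\psi*\nu$ meets the $m-1$ linear conditions
\begin{equation}\label{eq:zeros}
h(u-kT)=0\quad(1\le k<p),\qquad h(v+kT)=0\quad(1\le k<q).
\end{equation}
Put $\omega_i=|\alpha_i|$ for $i<p$, put $\omega_p=1$, and let $u_j=u-(p-j)T$. We claim that, for $0\le j\le p$,
\begin{equation}\label{eq:cascade}
\omega_ie^{a_iu_j}\le C\,e^{a_pu-T(\Lm_p-\Lm_j)}\qquad(\max\{j,1\}\le i\le p).
\end{equation}
This is clear for $j=p$. Passing from $j+1$ to $j$ multiplies the right side by $e^{-a_{j+1}T}$, and for $i>j$ it multiplies the left side by $e^{-a_iT}\le e^{-a_{j+1}T}$. For $i=j\ge1$, note that $F_{j-1}h(u_j)=0$ by \eqref{eq:zeros}. Expanding $h$ by \eqref{eq:tail} with $p-1$ terms and using (F2) and (F3) gives $\omega_je^{a_ju_j}\le C\sum_{i>j}\omega_ie^{a_iu_j}$. The claim follows by downward induction.

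The case $j=0$ of \eqref{eq:cascade} bounds $h$ on $(-\infty,u-pT]$. With \eqref{eq:zeros} and the mirror argument, it gives
\begin{equation}\label{eq:small}
E_h(u,v)\le Ce^{-T\Lambda}\max\{e^{a_pu},e^{-b_qv}\}.
\end{equation}
The case $i=j<p$ gives $|\alpha_j|e^{a_ju}\le Ce^{a_pu-cT}$, because $\Lm_p-\Lm_j>(p-j)a_j$. In particular $|\alpha_j|\le Ce^{-cT}$ for $j<p$, and likewise $|\beta_j|\le Ce^{-cT}$ for $j<q$. Lemma~\ref{lem:mom}, applied with the $m$ exponents $-a_1,\dots,-a_p,b_1,\dots,b_{q-1}$, then forces $|\alpha_p|\ge c$. By \eqref{eq:tail},
\[
|h(u)-\alpha_pe^{a_pu}|\le C(e^{-cT}+e^{-cL})\,e^{a_pu}.
\]
For $L$ and $T$ large we conclude that $|h(u)|\asymp e^{a_pu}$, and similarly $|h(v)|\asymp e^{-b_qv}$.

Every nonzero solution of \eqref{eq:zeros} thus has $h(u)\ne0$. The solution space is therefore a line, and $|h(v)/h(u)|$ is a continuous function of $u$. For large $T$ this function exceeds $1$ at $u=L-T$ and is less than $1$ at $u=-L$. Choose $u$ where it equals $1$, rescale so that $|h(u)|=|h(v)|=1$, and take $t_0=u$. By \eqref{eq:small}, $h$ is an alias whenever $2^{-B}\ge Ce^{-T\Lambda}$.
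\end{proof}

\bpara{Remarks.}
\begin{enumerate}
\item Consider the ideal converters that permit recovery with an error bounded uniformly over $\cG_K$. For even or causal kernels, \emph{the infimum of their bit rates $(\log_2Q)/T$ is exactly $R_K$}. The lower bound is (iii). The upper bound follows from (i) and (ii) as $T\to\infty$.
\item The signals that prove (iii) have positive, well-separated spikes. For these kernels, signs and collisions therefore add nothing to the critical rate.
\item When $R_K<\infty$, one channel with finitely many bits suffices at every sampling rate, however low. When $R_K=\infty$, as for the compactly supported splines of \cite{GB} of order $L>2K$, no fixed converter handles all amplitudes.
\end{enumerate}

\section{Low-Bit Recovery with Totally Positive Kernels}

The constant in Theorem~\ref{thm:main} depends on $K$ and on the delay window, so that theorem does not cover converters with two or three bits. We now remove both dependencies for a classical family of kernels.

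\subsection{Towards Absolute Constants.}
By Schoenberg's theorem \cite{Sch}, the integrable totally positive kernels are, up to translation and a positive factor, those with
\begin{equation}\label{eq:pf}
\widehat\psi(\omega)=e^{-\gamma\omega^2}\prod_j\frac{e^{-\jmath\omega/a_j}}{1-\jmath\omega/a_j}\prod_j\frac{e^{\jmath\omega/b_j}}{1+\jmath\omega/b_j},
\qquad \gamma\ge0,\quad 0<\gamma+\sum_ja_j^{-2}+\sum_jb_j^{-2}<\infty .
\end{equation}
Here the lists $a_j,b_j>0$ are nondecreasing and may be finite or empty. We define $\Lambda$ and $R_K$ from these lists by \eqref{eq:rate}. For $x\ge0$, let
\[
\kappa(x)=\min\big\{5\sqrt{1+x}\;e^{x},\ (1-11x)^{-1}\big\},
\]
where the second entry is omitted for $x\ge1/11$. This function is continuous and increasing.

\begin{theorem}\label{thm:tp}
Let $\psi$ have the form \eqref{eq:pf} with $\Lambda<\infty$. Every combination of $2K$ translates of $\psi$, with delays anywhere in $\R$, obeys \eqref{eq:edge} with $M=2\kappa(T\Lambda)$. In particular, all $K$-spike signals are unfolded if
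\[
B\ge TR_K+\tfrac12\log_2(1+TR_K)+4,\qquad\text{or if}\qquad B=2\ \text{ and }\ 1/T\ge23R_K .
\]
\end{theorem}

For $\psi=\sech$, a two-bit converter therefore succeeds at $23K^2\log_2e$ samples per unit time. By Theorem~\ref{thm:main}(iii), it fails below $\frac12K^2\log_2e$. The proof has two parts. We first extrapolate exponential sums, and then show that no placement of the spikes is worse.

\subsection{Extrapolating Exponential Sums.}
For distinct exponents, let $\cE_p=\mathrm{span}\{e^{a_1t},\dots,e^{a_pt}\}$, with $\cE_0=\{0\}$.

\begin{lemma}\label{lem:nodes}
For $p\ge1$ there are distinct positive integers $k_1,\dots,k_p$, depending only on the numbers $a_jT$, with the following property. The Lagrange basis $\{P_\xi\}_{\xi\in X}$ of $\cE_p$ at the nodes $X=\{u-k_iT\}$ satisfies $\sum_{\xi\in X}|P_\xi(u)|\le\kappa(T\Lm_p)$.
\end{lemma}
\begin{proof}
Take $u=0$, $x=T\Lm_p$ and $z_j=e^{-a_jT}$. Let $\kappa_0$ be the supremum of $|P(0)|$ over the $P\in\cE_p$ with $|P(-kT)|\le1$ for all $k\ge1$. The vectors $\pm(z_1^k,\dots,z_p^k)$, $k\ge1$, together with $0$, form a compact set that spans $\R^p$. By duality, $(1,\dots,1)/\kappa_0$ lies on the boundary of its convex hull. Carath\'eodory's theorem, applied in a supporting hyperplane, writes this point as a convex combination of at most $p$ of the vectors. Hence $P(0)=\sum_{i\le p}f_iP(-k_iT)$ on $\cE_p$, with distinct $k_i$ and $\sum_i|f_i|\le\kappa_0$. The $f_i$ are the values of the Lagrange basis at $0$. It remains to show that $\kappa_0\le\kappa(x)$.

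Let $P$ be as in the definition of $\kappa_0$, and let $N=\sup_{t\le0}|P(t)|$. Every $t\le0$ is within $T$ of some $-kT$ with $k\ge1$. So \eqref{eq:newman} gives $N\le1+11xN$, which is the second bound.

For the first bound, consider
\[
G(z)=(1-z)^2\prod_{j\le p}\frac{z_j-z}{1-z_jz}=\sum_{k\ge0}G_kz^k .
\]
Then $G_0=e^{-x}$ and $\sum_kG_kP(-kT)=0$, so $\kappa_0\le e^x\sum_{k\ge1}|G_k|$. On the unit circle we have $|G|=|1-z|^2$ and $|1-z_jz|\ge\frac12(1+z_j)|1-z|$. Hence
\[
|G'(z)|\le2|1-z|+|1-z|^2\sum_j\frac{1-z_j^2}{|1-z_jz|^2}
\le2|1-z|+4\sum_j\tanh\frac{a_jT}{2}\le2|1-z|+2x .
\]
The $L_2$ norms on the circle therefore satisfy $\|G\|_2=\sqrt6$ and $\|G'\|_2\le2\sqrt2(1+x)$. By \eqref{eq:carlson}, $\sum_{k\ge1}|G_k|\le(4\sqrt3\,\pi(1+x))^{1/2}\le5\sqrt{1+x}$.
\end{proof}

\subsection{Comparing Spikes with Exponentials.}
We exchange one basis function at a time, as in the comparison theorems for Descartes systems \cite{Smi,BE}. The reduction to the Gaussian by Rolle's theorem is also standard; see \cite{GRS}.

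\begin{proof}[Proof of Theorem~\ref{thm:tp}]
Let $(p,q)$ attain the minimum in \eqref{eq:rate}. We may assume that $\gamma>0$ and that each list is finite with distinct entries. Indeed, the transforms of such kernels approximate \eqref{eq:pf} pointwise. They can be dominated by a multiple of $(1+\omega^2)^{-1}$, since $p+q\ge2$. The kernels then converge uniformly, and \eqref{eq:edge} passes to the limit.

\bpara{Counting Zeros.} Fix $2K$ distinct delays, and let $V_n$ be the span of the first $n$ translates of $\psi$. For $0\le i\le p$,
\begin{equation}\label{eq:haar}
\text{a nontrivial combination in } V_n+\cE_i \text{ has at most } n+i-1 \text{ zeros.}
\end{equation}
This is classical if the component in $V_n$ is trivial. Otherwise apply $1-\partial/a_j$ for $j\le i$. These operators remove $\cE_i$ and the corresponding denominators in \eqref{eq:pf}, and by Rolle's theorem they lose at most $i$ zeros. Now remove the other denominators one at a time. This loses no zeros, because for bounded $f$ the functions $e^{-a_jt}f$ and $e^{b_jt}f$ vanish at $+\infty$ and $-\infty$, respectively. What remains is a nontrivial sum of $n$ translates of a Gaussian. This is a Gaussian times an exponential sum with $n$ terms, which proves \eqref{eq:haar}.

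We will use the following \emph{ratio principle}. Let $f$ and $\widetilde f$ be analytic and vanish on a finite set $Z$. Suppose that $\widetilde f-\sigma f$ has at most $|Z|+1$ zeros for every real $\sigma$. Suppose also that the zeros of $f$ in an interval $J$ are simple and belong to $Z$. Then $\widetilde f/f$ extends to a continuous, strictly monotone function on $J$. Indeed, if it took a value $\sigma$ twice, then $\widetilde f-\sigma f$ would have $|Z|+2$ zeros.

\bpara{Nodes on the Near Side.} Let $X$ be the $p$ nodes to the left of $u$ given by Lemma~\ref{lem:nodes}. Let $Y=\{\eta_1,\dots,\eta_q\}$ be the nodes to the right of $v$ given by its mirror image. Let $\{L_\xi\}_{\xi\in X\cup Y}$ be the Lagrange basis of $V_{2K}$. We claim that
\begin{equation}\label{eq:compare}
|L_\xi(u)|\le|P_\xi(u)|\qquad(\xi\in X).
\end{equation}
Put $Z=X\setminus\{\xi\}$. For $0\le j\le q$, choose a nonzero $f_j\in V_{p+j}$ that vanishes on $Z\cup\{\eta_1,\dots,\eta_j\}$. By \eqref{eq:haar}, these are its only zeros and they are simple. The ratio $f_j/f_{j-1}$ is monotone on $\R$ and vanishes at $\eta_j$. Since $\xi<u<\eta_j$, its modulus is smaller at $u$ than at $\xi$. As $f_q$ is a multiple of $L_\xi$, we obtain
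\[
|L_\xi(u)|=\Big|\frac{f_q(u)}{f_q(\xi)}\Big|\le\dots\le\Big|\frac{f_0(u)}{f_0(\xi)}\Big| .
\]
Next let $\phi_0=f_0$. For $1\le i\le p$, choose a nonzero $\phi_i\in V_{p-i}+\cE_i$ that vanishes on $Z$. By \eqref{eq:haar}, its zeros are simple and are exactly $Z$, and its coefficient of $e^{a_it}$ is nonzero. Both $\phi_i$ and $\phi_{i-1}$ lie in $V_{p-i+1}+\cE_i$, so $\phi_i/\phi_{i-1}$ is monotone on $\R$. This ratio never vanishes, and its modulus tends to infinity as $t\to+\infty$. Its modulus is therefore increasing, and
\[
\Big|\frac{\phi_0(u)}{\phi_0(\xi)}\Big|\le\dots\le\Big|\frac{\phi_p(u)}{\phi_p(\xi)}\Big|=|P_\xi(u)| .
\]
This proves \eqref{eq:compare}. Write $\Sigma_X=\sum_{\xi\in X}|L_\xi|$, $\Sigma_Y=\sum_{\eta\in Y}|L_\eta|$ and $\kappa=\kappa(T\Lambda)$. Lemma~\ref{lem:nodes} and the mirror argument give $\Sigma_X(u)\le\kappa$ and $\Sigma_Y(v)\le\kappa$.

\bpara{Nodes on the Far Side.} Let $\xi\in X$ and $\eta\in Y$. The functions $L_\xi$ and $L_\eta$ share $2K-2$ zeros, so $L_\eta/L_\xi$ is monotone on $(-\infty,\eta)$. It vanishes at $\xi$, and $\xi<u\le v<\eta$. Hence $|L_\eta(u)L_\xi(v)|\le|L_\xi(u)L_\eta(v)|$. Summing over $\xi$ and $\eta$ gives
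\[
\Sigma_Y(u)\,\Sigma_X(v)\le\Sigma_X(u)\,\Sigma_Y(v)\le\kappa^2 .
\]
One of the two factors on the left is at most $\kappa$. So $\Sigma_X+\Sigma_Y\le2\kappa$ at $u$ or at $v$, and Lagrange interpolation yields
\begin{equation}\label{eq:finite}
\min\{|h(u)|,|h(v)|\}\le2\kappa\max_{X\cup Y}|h|\qquad(h\in V_{2K}).
\end{equation}
This proves \eqref{eq:edge}. With $x=T\Lambda\le TR_K$, we have $1+2\kappa(x)<16\sqrt{1+x}\,e^x$. If $TR_K\le1/23$, then $x<1/33$ and $1+2\kappa(x)<4$. Lemma~\ref{lem:edge} gives both conclusions.
\end{proof}

\subsection{The Gaussian Kernel.}
For the Gaussian, $R_K=\infty$, so the rate must grow with the dynamic range. The growth turns out to be very slow. Let $\cG_K(D)$ consist of the signals in $\cG_K$ with $\sum_k|\Gamma_k|\le D\lambda$.

\begin{theorem}\label{thm:gauss}
Let $\psi(t)=e^{-t^2/2}$. Fix $K$, $\tau$, $x>0$ and an integer $Q=2^B\ge2$, and let $T=x/(K\sqrt{2\ln D})$. The following hold for all large $D$.
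\begin{enumerate}
\item[(i)] If $Q>1+2\kappa(x)$, then $B$ bits unfold $\cG_K(D)$.
\item[(ii)] If $x>2\ln Q$, the ideal converter gives identical outputs for some $g,\widetilde g\in\cG_K(D)$, where $\|g-\widetilde g\|_\infty/\lambda\to\infty$ as $D\to\infty$.
\end{enumerate}
\end{theorem}

For every $B\ge2$, the least sampling rate is thus $K\sqrt{\log D}/B$ up to absolute constants, as $D\to\infty$. The ratio of the two bounds tends to $2$ as $B$ grows.

\begin{proof}
Put $\rho=\sqrt{2\ln D}$. For (i), choose $\varepsilon>0$ with $Q>1+2\kappa((1+K\varepsilon)x)$, and set $a_j=(1+j\varepsilon)\rho$ for $j\le K$. Suppose that a difference $h$ of two signals in $\cG_K(D)$ is an alias, with edges $u\le v$ as in Lemma~\ref{lem:edge}. Then $\frac12\le|h(u)|\le De^{-\dist(u,\cI)^2/2}$. For large $D$, all delays are therefore less than $u+a_1$.

Repeat the proof of \eqref{eq:compare} with $p=q=K$, replacing $e^{a_jt}$ by $e^{-(t-u)^2/2}e^{a_jt}$. The new functions are multiples of $\psi(t-u-a_j)$. So \eqref{eq:haar} still holds, and each new function dominates the previous ones at $+\infty$. The result is $|L_\xi(u)|\le e^{(u-\xi)^2/2}|P_\xi(u)|$. The numbers $a_jT$ do not depend on $D$, so Lemma~\ref{lem:nodes} gives $u-\xi=O(T)\to0$. The same reasoning applies at $v$. Hence \eqref{eq:finite} holds with $\kappa=\kappa((1+K\varepsilon)x)+o(1)$, and we reach a contradiction as in Lemma~\ref{lem:edge}.

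For (ii), take amplitudes in $[D/(4K),D/(2K)]$ and delays in $K$ fixed disjoint closed subintervals of $\cI$. The map $(\Gamma_k/D,\tau_k)_k\mapsto g/D$ is smooth and injective, with injective derivative, on a compact box. It is therefore bi-Lipschitz for the uniform norm. Hence $\cG_K(D)$ contains at least $cD^{2K(1-\varepsilon)}$ signals that are $D^\varepsilon$-separated. All outputs vanish outside an interval of length $2\rho+O(1)$, which contains $(4K/x+o(1))\ln D$ samples. So there are at most $D^{4K(\ln Q)/x+o(1)}$ outputs. For small $\varepsilon$, this is fewer than the number of signals.
\end{proof}

\subsection{Unfolding from Both Edges.}
The two-edge inequality leads to the decoder in Algorithm~\ref{alg:peel}. It uses a class $\cF\supseteq\cG_K$ whose differences obey \eqref{eq:edge}. It may be started from any window outside which no folding occurs.

\begin{algorithm}[h]
\caption{Unfolding by Edge Peeling (with $2\lambda=1$).}\label{alg:peel}
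\begin{algorithmic}[1]
\REQUIRE $y$, and $n_-\le n_+$ such that $z[n]=y[n]$ for $n\notin[n_-,n_+]$.
\WHILE{$n_-\le n_+$}
\STATE Put $u=t_{n_-}$ and $v=t_{n_+}$. Call $f\in\cF$ feasible if it fits the known $z[n]$ to within $2^{-B-1}$.
\STATE Compute $J_u=[\inf f(u),\sup f(u)]$ and $J_v=[\inf f(v),\sup f(v)]$ over the feasible $f$.
\STATE At the edge with the shorter interval, let $z[n]$ be the point of $y[n]+\Z$ nearest to its midpoint.
\STATE Move that edge inward by one sample.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

The algorithm is correct if $2^B>1+3M$, which costs at most two additional bits. To see this, put $d=M2^{-B}$. Any two feasible functions are $d$-close at $u$ or at $v$. Suppose that $f_1$ and $f_2$ differ by more than $2d$ at $u$. They are then $d$-close at $v$. Every other feasible $f$ differs from one of them by more than $d$ at $u$, and so is $d$-close to that one at $v$. Hence $|J_u|\le2d$ or $|J_v|\le3d$. Since $g$ is feasible, the true $z[n]$ lies within $(3M+1)2^{-B-1}<\frac12$ of the chosen midpoint.

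\bpara{Algorithmic Implementation.} For $\psi=\sech$, a larger class makes each step convex. Let $\cF$ consist of the functions $e^tU(e^{2t})/S(e^{2t})$, where $\deg U<K$, $\deg S\le K$, and $S\ne0$ has nonnegative coefficients. This class contains $\cG_K$ and is invariant under $t\mapsto-t$. A difference of two members lies in a space $\{e^tU(e^{2t})/\widetilde S(e^{2t}):\deg U<2K\}$, where $\widetilde S$ has nonnegative coefficients. Nonzero elements of this space have at most $2K-1$ zeros. With $p=q=K$ and $a_j=2j-1$, its Lagrange basis satisfies
\[
L_\xi(u)=P_\xi(u)\cdot\frac{\widetilde S(e^{2\xi})}{\widetilde S(e^{2u})}\cdot\prod_{\eta\in Y}\frac{e^{2\eta}-e^{2u}}{e^{2\eta}-e^{2\xi}}\qquad(\xi\in X).
\]
The last two factors lie in $(0,1]$, so \eqref{eq:compare} and hence \eqref{eq:finite} remain valid. In particular, it suffices to impose feasibility at the $2K$ nodes $X\cup Y$. After multiplication by $S$, these constraints are linear in $(U,S)$. Normalizing $S$ to equal $1$ at the edge in question makes the objective linear as well. Each sample is thus unfolded by four linear programs in $2K+1$ variables.

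\section{Super-Resolution for ToF Imaging}

In ToF imaging, the kernel is the emitted pulse convolved with the responses of the medium and the detector. Table~\ref{tab:kernels} lists several models. In the first three rows, the exponents are read off from the following series for $t>0$:
\[
2\sum_{j\ge1}(-1)^{j-1}e^{-(2j-1)t},\qquad 4\sum_{j\ge1}(-1)^{j-1}je^{-2jt},\qquad \pi\sum_{j\ge1}(-1)^{j-1}(2j-1)e^{-\pi^2(j-1/2)^2t}.
\]
The product formulas for $\cosh$ and $\sinh$ show that these kernels have the form \eqref{eq:pf} with the same exponents. So Theorems~\ref{thm:main} and~\ref{thm:tp} both apply to them.

\begin{table}[h]
\centering
\caption{Critical Bit Rates. B-splines Have Order $L>2K$, and RC Poles Are Distinct.}\label{tab:kernels}
\begin{tabular}{@{}lll@{}}
\toprule
Kernel & Exponents & $R_K/\log_2e$\\ \midrule
$\sech t$ & $a_j=b_j=2j-1$ & $K^2$\\
$\sech^2t$ & $a_j=b_j=2j$ & $K(K+1)$\\
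Diffusion, $\widehat\psi=1/\cosh\sqrt{\jmath\omega}$ & $b_j=\pi^2(j-\frac12)^2$ & $\pi^2K(16K^2-1)/6$\\
B-spline followed by at least $2K$ RC stages & poles at $-b_j$ & $b_1+\dots+b_{2K}$\\
B-spline followed by fewer than $2K$ RC stages & poles at $-b_j$ & $\infty$\\
Gaussian & none & $\infty$\\ \bottomrule
\end{tabular}
\end{table}

A passive filter with $2K$ stages thus turns a spline pulse, for which no fixed converter suffices, into a kernel with a finite rate. Since $B_K(T)$ does not depend on $\lambda$, the threshold can then be lowered without changing the clock or the bit depth. This gives super-resolution in both senses.

\begin{corollary}\label{cor:sr}
Let $\psi$ be admissible with $R_K<\infty$, and fix $T$ and $B>B_K(T)$. There are $c_0,C>0$, depending only on $\psi,K,\tau,T,B$, with the following property. Let $s$ have $K$ spikes in $\cI$, separated by at least $\Delta\in(0,1]$, with $\sum_k|\Gamma_k|\le D\lambda$. If $\lambda\le c_0\Delta^{2K-1}\min_k|\Gamma_k|$, then $N\le C\log D$ samples yield estimates with
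\[
|\widetilde\tau_k-\tau_k|\le\frac{C\lambda}{|\Gamma_k|\,\Delta^{2K-2}},\qquad
|\widetilde\Gamma_k-\Gamma_k|\le\frac{C\lambda}{\Delta^{2K-1}} .
\]
\end{corollary}
\begin{proof}
We have $|g(t)|\le CD\lambda e^{-c|t|}$, and $D\ge2$ if $c_0\le\frac12$. Outside a window of $C\log D$ samples, $|g(t_n)|\le2^{-B}\lambda$, so setting $y[n]=0$ there gives valid data \eqref{eq:data}. Let $\widetilde s\in\cS_K$ be any explanation of these data, padded to $K$ atoms. By Theorem~\ref{thm:main}(ii), $\|s-\widetilde s\|\le C\lambda$. Testing with $\prod_{l\ne k}(t-\tau_l)\prod_l(t-\widetilde\tau_l)$ gives
\[
|\Gamma_k|\,\Delta^{K-1}\prod_l|\tau_k-\widetilde\tau_l|\le C\lambda .
\]
For small $c_0$, some $\widetilde\tau_l$ lies within $\Delta/4$ of each $\tau_k$. These neighbourhoods are disjoint, so each contains exactly one, which we label $\widetilde\tau_k$. The other factors in the product are at least $\Delta/2$, and the bound on the delays follows.

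Let $\Pi(t)=\prod_{l\ne k}(t-\tau_l)(t-\widetilde\tau_l)$. Between $\tau_k$ and $\widetilde\tau_k$, both $1/\Pi$ and its derivative are at most $C\Delta^{1-2K}$ in modulus. Let $\ell$ be the affine function that agrees with $1/\Pi$ at these two points, taken constant if they coincide. Then $\langle s-\widetilde s,\ell\Pi\rangle=\Gamma_k-\widetilde\Gamma_k$, which gives the bound on the amplitudes.
\end{proof}

The powers of $\Delta$ are those known for clustered spikes observed without folding \cite{BGY}. Here the noise level is $\lambda$, and the errors do not depend on the strength of the other spikes. This is consistent with the insensitivity to dynamic range observed in \cite{GB}. For a given scene, lowering $\lambda$ makes both errors decay like $e^{-cN}$, compared with at best $1/N$ for a conventional converter. The count $N=O(\log D)$ has the optimal order, because $NB$ bits distinguish at most $2^{NB}$ amplitudes.

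\section{Conclusion}

A modulo converter with a fixed clock and a fixed bit depth can super-resolve spikes of unlimited dynamic range. For admissible kernels, this is possible exactly when the tails supply at least $2K$ decay exponents, and those exponents determine the cost. Dynamic range is paid for with a logarithmically longer observation of the tails.

Our results are theoretical. They assume that analog noise and kernel mismatch stay within the error bound in \eqref{eq:data}, and in hardware this will decide how far $\lambda$ can be lowered. Several questions remain open: the exact rate at a fixed small bit depth, the factor of two for the Gaussian, and the gap between $\underline\Lambda$ and $\Lambda$ for ideal converters with asymmetric two-sided kernels. It would also be useful to treat oscillating tails and to find convex decoders for kernels other than the hyperbolic secant.

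\end{document}
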